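# Unfolding Deep Generators: How Smoothed Residual ReLU Networks Can Be Learned from Their Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative network turns a hidden Gaussian vector into data. With ReLU activations, learning the resulting distribution is hard in the worst case, already for one hidden layer. Chen, Li and Li asked whether smoothing the parameters removes this obstacle, as it does for polynomial activations. We show that it does for residual networks of any width and depth, provided that the output dimension is at least the number of inputs plus neurons. Only the biases and the linear readout have to be perturbed. Our algorithm sees outputs alone and recovers the generator up to a rotation of its input. It runs in time polynomial in the dimension, the inverse accuracy, the inverse perturbation size and a Lipschitz-type bound on the network. The exponent does not depend on width or depth.

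## 1 Introduction

Generative adversarial networks [12] and variational autoencoders [15] describe a distribution as the law of $G(x)$, where $G:\mathbb R^r\to\mathbb R^d$ is a neural network and $x$ is a standard Gaussian vector. A learner observes samples of $G(x)$, but never $x$, and has to produce a nearby distribution. For the most common activation, the basic algorithmic question is largely unanswered:

> *Which ReLU generators can be learned from their outputs in polynomial time?*

Efficient algorithms are known without hidden layers [18, 24], and under strong sparsity assumptions [1]. With one hidden layer, Chen, Li and Li [5] proved a superpolynomial statistical query lower bound, which holds even when $d$ is a large polynomial in $r$. With more hidden layers, the problem is hard under cryptographic assumptions [4, 5, 8].

More is known for polynomial activations. Chen, Li, Li and Zhang [6] learn every quadratic generator whose coefficients have been slightly perturbed, once the outputs outnumber the quadratic monomials. In view of this result, the authors of [5] posed the following open question:

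> *Can a similar smoothed assumption circumvent the lower bound for ReLU activations?*

The difficulty is that the moments of a ReLU generator are complicated functions of its weights. We never solve for the weights, and rely on two observations instead. First, a neuron $h=\max(z,0)$ satisfies the quadratic equation $h(h-z)=0$. In a residual network with enough outputs, fourth moments reveal these equations. Second, the data lie on a copy of $\mathbb R^r$ folded into flat pieces, and the Gaussian log-density on all pieces is given by one quadratic polynomial, up to a constant on each piece. The equations and this polynomial tell us how to continue $G$ from a piece to its neighbor, even if neither contains a sample.

**Theorem (Main, Sketched).** *Take any residual ReLU generator with $r$ inputs, $m$ neurons in total and $d\ge r+m$ outputs, whose weights and layer-to-layer Lipschitz bounds are polynomial. Perturb its parameters by inverse-polynomial Gaussian noise. Then the generated distribution can be learned to Wasserstein distance $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$.*

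To our knowledge, this is the first polynomial-time guarantee for ReLU generators with hidden layers of polynomial width, arbitrary hidden weights and no sparsity. The unperturbed network may also be a plain feedforward network, such as a hard instance of [5]. In that case the perturbation gives small nonzero values to the skip connections into the output, and our proof needs them.

## 2 Related works

**Learning generative networks.** The works [18, 24] learn one-layer models such as $\mathrm{ReLU}(Wx+b)$. The work [24] also reduces a two-layer model to separable nonnegative matrix factorization, which needs samples with a single active neuron. The work [1] handles several layers when the hidden layers are sparse codes and each one is tied to a lower-resolution image. Kivva et al. [16] prove that injective piecewise affine generators are identifiable up to an affine map, but give no efficient algorithm. Our theorem makes this identification efficient for residual networks.

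**Learning neural networks with Gaussian inputs.** When $x$ is observed, one hidden layer can be learned for smoothed weights [2] and for positive output weights [9]. Deeper networks with one output remain hard after smoothing [7]. The works [3, 21] follow the boundaries of linear regions using queries, which our learner does not have.

**Moments, score matching and path following.** The quadratic equation of a ReLU has been used for verification [20] and for supervised learning [11]. Reading tangent spaces from the gradients of vanishing polynomials is the idea of generalized PCA [23], and we obtain our polynomials from a regularized inverse moment matrix, in the spirit of [17]. We estimate the log-density by score matching [14], with a weight that vanishes at boundaries as in [19]. Hanin and Rolnick [13] used random biases to bound the number of regions along a path. Following a path through a piecewise linear system goes back at least to [10]. Our contribution is to use the learned log-density to follow such a path when the latent coordinates are unknown.

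## 3 Preliminary

We write $|v|$ for the Euclidean norm and $\gamma$ for the standard Gaussian on $\mathbb R^r$ and for its density. For a matrix, $\|\cdot\|$ is the operator norm. For a polynomial map $f$ of degree at most two, $\|f\|$ is the Euclidean norm of its coefficients and $f_2$ is its homogeneous quadratic part. The linear part of an affine map $f$ is $\dot f$. The Wasserstein distance $W_1$ is the smallest value of $\mathbb E|Y-Y'|$ over couplings.

**Our Model.** A generator with $m$ neurons is given by
$$z=b+Wx+Ch,\qquad h_i=\max(z_i,0),\qquad G(x)=c+M(x,h). \tag{1}$$
Here $C$ is strictly lower triangular, so the neurons are evaluated in order, and $M\in\mathbb R^{d\times(r+m)}$ is the *readout*. Every feedforward ReLU network has this form, and one hidden layer corresponds to $C=0$. For a *pattern* $s\in\{0,1\}^m$, let $D_s=\mathrm{diag}(s)$.

**Definition 1.** The generator is *$K$-bounded* if $\|W\|,\|C\|,\|M\|,|b|,|c|\le K$ and $\|(I-D_sC)^{-1}\|\le K$ for every pattern $s$.

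The last condition bounds the effect of one neuron on later ones. At constant depth with polynomial weights, it holds with a polynomial $K$.

**Definition 2.** A generator with fixed $W,C,M,c$ and random biases is *$K$-nondegenerate* if it is always $K$-bounded, $M$ is injective with $\sigma_{\min}(M)\ge 1/K$, and the $b_i$ are independent with densities at most $K$.

## 4 Statement of the main result

**Theorem (Main).** *There are an absolute constant $\kappa$ and an algorithm with the following property. Let $G$ be $K$-nondegenerate, let $\varepsilon,\delta\in(0,1)$, and put $n=\lceil dK/(\varepsilon\delta)\rceil$. Given $r,K,\varepsilon,\delta$ and independent samples of $G(x)$, the algorithm runs in time $n^\kappa$ and returns a map $\widehat G:\mathbb R^r\to\mathbb R^d$ that can be evaluated in time $n^\kappa$. With probability at least $1-\delta$ over the biases and the samples, some orthogonal matrix $O$ satisfies*
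$$W_1(\widehat G_\#\gamma,\,G_\#\gamma)\ \le\ \mathbb E_{p\sim\gamma}\,|\widehat G(p)-G(Op)|\ \le\ \varepsilon .$$
*This remains true if each sample is displaced by a function of that sample of norm at most $n^{-\kappa}$.*

**Corollary (Smoothed generators).** *Take any $K$-bounded generator with $d\ge r+m$, and add independent $\mathcal N(0,\rho^2)$ noise to the entries of $M$ and $b$, where $0<\rho\le1$. The same guarantee holds in time $\mathrm{poly}(d,K,1/\rho,1/\varepsilon,1/\delta)$.*

**Residual networks.** Consider the standard architecture
$$y_0=c+Bx,\qquad y_k=y_{k-1}+A_k\,\mathrm{ReLU}(V_ky_{k-1}+\beta_k),\qquad G(x)=y_L .$$
Its readout is $M=[B,A_1,\dots,A_L]$, so perturbing the network's own parameters smooths the readout. We can take $K$ polynomial in the size, the norms of the parameters and $\prod_k(1+\|A_k\|\|V_k\|)$; see Appendix A.6. This covers any constant depth, logarithmic depth with bounded layers, and polynomial depth with branches of norm $O(1/L)$.

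**Relation to the lower bound.** The hard networks of [5] consist of a linear map and logarithmically many shared neurons, and their outputs may be duplicated. They are therefore polynomially bounded and can satisfy $d\ge r+m$, so the corollary applies to them. As in the quadratic theorem of [6], the outputs outnumber the features, and the linear map from features to outputs is perturbed.

**Our approach: equations, potential and unfolding.** We learn a quadratic map $Q$ that vanishes on most pieces of $G$. Next we learn a quadratic potential $U$ that equals $|x|^2/2$ plus a constant on most pieces. Finally we start at one sample and continue $G$, piece by piece, along a path to a fresh Gaussian point.

## 5 Warm Up: Unfolding with Exact Equations

For the analysis, add $d-r-m$ unconnected neurons with biases uniform in $[-2,-1]$. Give them orthonormal readout columns orthogonal to the range of $M$. They always output zero, so $G$ is unchanged. We may therefore assume $d=r+m$, with $|b|\le K+2\sqrt d$.

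### 5.1 Pieces and Folds

Define affine functions on $\mathbb R^d$ by $(\xi(y),h(y))=M^{-1}(y-c)$ and $z(y)=b+W\xi(y)+Ch(y)$. Put
$$q_i=h_i(h_i-z_i),\qquad U^*=\tfrac12|\xi|^2 .$$
Let $Z_i=z_i\circ G$. The pattern of $x$ is given by $s_i(x)=\mathbf 1[Z_i(x)>0]$, and its *margin* is $\mu(x)=\min_i|Z_i(x)|$. Then $G(x)=G_{s(x)}(x)$, where
$$G_s(x)=c+M\big(x,\ (I-D_sC)^{-1}D_s(b+Wx)\big).$$
Let $B_s=\dot G_s$, let $T_s$ be its range, and let $\Pi_s$ be the projector onto $T_s$. Note that $\sigma_{\min}(B_s)\ge1/K$. The affine function $\zeta_i^s=z_i\circ G_s$ depends on $s$ only through $s_1,\dots,s_{i-1}$.

Set $\nu_s=h-D_sz$ and $N_sw=M(0,(I-D_sC)^{-1}w)$. Substitution gives $\nu_s\circ G_s=0$, $\dot\nu_sN_s=I$, and
$$y=G_s(\xi(y))+N_s\,\nu_s(y), \tag{2}$$
$$q_i=\nu_{s,i}\cdot\big(\nu_{s,i}+(2s_i-1)z_i\big). \tag{3}$$

Suppose $s'$ differs from $s$ only in bit $i$, and write $\zeta=\zeta_i^s=\zeta_i^{s'}$. We call $\{\zeta=0\}$ the *fold*. Applying (2) to $y=G_{s'}(x)$ gives
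$$G_{s'}=G_s+a\,\zeta,\qquad a=(s_i'-s_i)N_se_i. \tag{4}$$
We have $\dot\nu_s(a)=\pm e_i$. Since $(I-D_sC)^{-1}$ is unit lower triangular, $\dot h_i(a)=\pm1$ and $\dot z_i(a)=0$, so $(q_i)_2(a)=1$. For every polynomial map $f$ of degree at most two,
$$f\circ G_{s'}-f\circ G_s=\zeta\cdot\big(Df(G_s(\cdot))\,a+\zeta\,f_2(a)\big). \tag{5}$$

### 5.2 How One Piece Determines the Next

Suppose that on both pieces a quadratic map $Q$ vanishes and $U$ equals $|x|^2/2$. By (5), the kernel of $DQ$ contains the extra direction $a$ along the fold. This reveals $a$ up to scale and up to adding a tangent vector $B_su$.

The potential removes the second ambiguity. By (5), $\nabla U$ is orthogonal to $a$ along the fold, whereas $\langle\nabla U(G_s(x)),B_su\rangle=\langle x,u\rangle$. A fold that misses the origin spans $\mathbb R^r$, so only $u=0$ preserves this orthogonality. Once the direction of $a$ is known, (5) for $Q$ determines $a\zeta$, and hence $G_{s'}$.

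## 6 Extension from Exact Equations to Finitely Many Samples

We enlarge $n$, if necessary, so that it exceeds a large absolute constant. We use the parameters
$$\Delta=n^{-\kappa_1},\qquad \eta=n^{-\kappa_*},\qquad \tau=\eta^{14},\qquad \lambda=\tau^{18},$$
where $\kappa_1$ is an integer fixed in Appendix A.5, and $\kappa_*$ is a large integer chosen after all other exponents.

We write $X\lesssim Y$ if $X\le n^{O(1)}Y$, with an exponent that does not depend on $\kappa_*$. It depends on $\kappa_1$ only in Theorem 3 and where that theorem is applied. In particular, $X\lesssim\eta^{t}$ implies $X\le\eta^{t'}$ for the finitely many pairs $t'<t$ that we use. All the affine and quadratic maps of Section 5.1 have norm $\lesssim1$.

We take two batches of $\lambda^{-7}$ samples and one further sample, each displaced by at most $\lambda^3$. Unless stated otherwise, probabilities are over the biases, the samples and a fresh $x\sim\gamma$.

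### 6.1 Moment Analysis

Let $\psi(y)$ list the monomials of degree at most two. Let $\widehat\Sigma$ be the average of $\psi\psi^T$ over the first batch, and define
$$Q=\lambda(\widehat\Sigma+\lambda^2I)^{-1/2}\,\psi,\qquad J=DQ .$$

**Theorem 1.** *We have $\|Q\|\lesssim1$ and $\mathbb E|Q(G(x))|^2\lesssim\lambda^2$. With probability at least $1-\lambda^2$, there is a matrix $\Gamma$ such that*
$$q=\Gamma Q,\qquad \|\Gamma\|\lesssim1. \tag{6}$$

**Remark.** The data may satisfy many other quadratic equations, exactly or approximately. We do not have to separate them from the $q_i$, and we need no spectral gap.

### 6.2 Intra-piece Analysis

Let $\sigma(y)$ be the $(r+1)$-th smallest of the $d$ singular values of $J(y)$. Let $\Pi(y)$ project onto the right singular vectors of the $r$ smallest ones. Define the weight
$$\omega(y)=\min\{1,\max\{0,\ \sigma(y)/\sqrt\tau-1\}\}.$$
For a projector $\Pi$ with columns $v_1,\dots,v_d$, define the loss
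$$\mathcal L_U(y,\Pi)=\frac{\omega(y)}2|\Pi\nabla U(y)|^2-\frac1\tau\sum_{j=1}^d\big\langle(\omega\nabla U)(y+\tau v_j)-(\omega\nabla U)(y),\ v_j\big\rangle .$$
Fix $\kappa_0$ so that $\|U^*\|\le n^{\kappa_0}$. Let $U$ minimize the average of $\mathcal L_U(y,\Pi(y))$ over the second batch, among polynomials of degree at most two with $\|U\|\le n^{\kappa_0}$. This is a convex problem.

**Definition 3.** A pattern $s$ is *good* if $\|Q\circ G_s\|\le\eta$ and $\|\nabla(U\circ G_s)-\mathrm{id}\|\le\eta$. It is *usable* if, in addition, $|\zeta_i^s(0)|\ge\Delta^2$ for all $i$.

**Theorem 2.** $\Pr[s(x)\text{ is not good}]\lesssim\eta$.

### 6.3 Inter-piece Analysis

A *chart* is an affine map $\varphi:\mathbb R^r\to\mathbb R^d$. It is meant to approximate $G_s\circ O$ for some orthogonal $O$. We use four operations, which depend only on $Q$ and $U$.

**Start$(y)$.** Let the columns of $E$ be an orthonormal basis of the range of $\Pi(y)$. Put $\varphi_0(u)=y+Eu$ and write $\nabla(U\circ\varphi_0)(u)=Hu+w$. Return the chart $\varphi(p)=\varphi_0(H^{-1/2}p-H^{-1}w)$ and the point $p_0=H^{-1/2}w$.

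**Polish$(\varphi)$.** Let $\mathcal E(\varphi)=(Q\circ\varphi,\ \nabla(U\circ\varphi)-\mathrm{id})$, which is quadratic in the coefficients of $\varphi$. Return $\varphi+\chi$, where the affine map $\chi$ minimizes $\|\mathcal E(\varphi)+D\mathcal E(\varphi)\chi\|$ subject to $\|\chi\|\le\eta^{1/2}$.

**Scan$(\varphi,p,p')$.** At each of $1/\eta+1$ equally spaced points $\bar p$ of $[p,p']$, look for a unit vector $v$ orthogonal to the range of $\dot\varphi$ with $|J(\varphi(\bar p))v|\le\eta^{3/4}$. Return the first one found, if any.

**Cross$(\varphi,v)$.** Let $w=J(\varphi(0))v$, and define the affine functions
$$\ell(p)=\frac{\langle w,J(\varphi(p))v\rangle}{|w|^2},\qquad f(p)=\langle\nabla U(\varphi(p)),v\rangle .$$
Since $\ell(0)=1$, we can write $f(p)-f(0)\ell(p)=\langle\hat u,p\rangle$. Put $\hat a=v-\dot\varphi\,\hat u$ and return
$$\varphi'(p)=\varphi(p)-\hat a\,\frac{\langle Q_2(\hat a),\,J(\varphi(p))\hat a\rangle}{|Q_2(\hat a)|^2}.$$

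**Theorem 3.** *There is a constant $\kappa_2$, independent of $\kappa_*$, such that the following statements hold whenever (6) holds and $s$ is usable. All matrices $O,O^+$ are orthogonal.*

*(a) If $s=s(x)$, $|x|\le n$, $\mu(x)\ge\Delta^2$ and $|y-G(x)|\le\eta$, then the output of Start satisfies $\|\varphi-G_s\circ O\|+|Op_0-x|\le\eta^{1/2}$ for some $O$.*

*(b) If $\|\varphi-G_s\circ O\|\le\eta^{1/2}$, then Polish returns $\varphi^+$ with $\|\varphi^+-G_s\circ O^+\|\le n^{\kappa_2}\eta$, where $\|O^+-O\|\le n^{\kappa_2}\eta^{1/2}$.*

*For the last two statements, let $\|\varphi-G_s\circ O\|\le n^{\kappa_2}\eta$ and $|p|,|p'|\le3n$.*

*(c) If $|\zeta_j^s|\ge\Delta^2/2$ on $[Op,Op']$ for all $j$, then Scan returns nothing.*

*(d) Suppose this bound holds for all $j\ne i$, that $\zeta_i^s$ has a zero on $[Op,Op']$, and that the pattern $s'$ obtained by flipping bit $i$ is good. Then Scan returns a vector $v$, and Cross$(\varphi,v)$ is within $\eta^{1/2}$ of $G_{s'}\circ O$.*

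**Remark.** Cross amplifies the error of a chart, and Polish resets it. Only the error in the rotation is carried from fold to fold, and it accumulates additively.

### 6.4 The Learned Generator

Apply Start to the last sample and Polish the resulting chart. To evaluate $\widehat G(p)$, put
$$p_k=\cos\theta_k\,p_0+\sin\theta_k\,p,\qquad\theta_k=\pi k\Delta/2,\qquad k=0,\dots,1/\Delta .$$
Scan the segments $[p_k,p_{k+1}]$ in order. Whenever Scan returns $v$, replace $\varphi$ by Polish(Cross$(\varphi,v)$) and move to the next segment. At the end, return the projection of $\varphi(p)$ onto a fixed ball of radius $n^{O(1)}$ that contains $G(\{|x|\le n\})$. Return $0$ if an operation is undefined or a chart has norm above $1/\eta$.

**Theorem 4.** *There is an orthogonal matrix $O_0$, depending on the biases and samples, such that $\mathbb E|\widehat G(p)-G(O_0p)|\le1/n$. The expectation is over the biases, the samples and $p\sim\gamma$.*

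Since $1/n\le\varepsilon\delta$, Markov's inequality gives the guarantee of the main theorem. The running time is accounted for in Appendix B.

## 7 Discussion

We have shown that the outputs of a smoothed residual generator determine it efficiently, however many linear pieces it has. Several questions remain. First, our equations need the preactivations to be affine in the output, so we do not cover plain networks whose skip connections are held at exactly zero. Second, we do not cover $d<r+m$. Third, $\widehat G$ is a polynomial-time sampler rather than a network of the original architecture, and our exponent is large. It would be interesting to know whether gradient-based training can use the same structure.

## A Omitted Proofs

A standard Gaussian vector in $\mathbb R^r$ has norm above $n$ with probability $e^{-\Omega(n^2)}$. Our integrands grow at most exponentially in that norm, so this event contributes less than any fixed power of $\eta$ to each estimate. We therefore assume throughout that such vectors have norm at most $n$. Let $\Lambda\ge1$, with $\Lambda\lesssim1$, be a Lipschitz bound for all $Z_i$ and all $\zeta_i^s$.

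### A.1 Some Simple Lemmas and Properties

**Lemma 1.** *If $\ell$ is a scalar affine function and $f$ is an affine map, then $\|\ell\|\|f\|\lesssim\|\ell f\|$.*

*Proof.* After homogenizing, each coordinate of $\ell f$ is the quadratic form of a matrix $(uv^T+vu^T)/2$. Its squared Frobenius norm is $(|u|^2|v|^2+\langle u,v\rangle^2)/2$. ∎

**Lemma 2.** *For fixed $x$, $i\ne j$ and $t>0$,*
$$\Pr[|Z_i(x)|\le t]\lesssim t,\qquad\Pr[|\zeta_i^{s(x)}(0)|\le t]\lesssim t,\qquad\Pr[|Z_i(x)|\le t,\ |Z_j(x)|\le t]\lesssim t^2 .$$

*Proof.* Both $Z_i(x)-b_i$ and $\zeta_i^{s(x)}(0)-b_i$ are functions of $b_1,\dots,b_{i-1}$. Reveal the biases in order and use the density bound. ∎

The next lemma passes from a typical point to its whole piece.

**Lemma 3.** *Let $t$ be a fixed positive power of $\eta$. Let $(f_s)$ be polynomial maps of degree at most two, which may depend on the biases and samples. If $\mathbb E|f_{s(x)}(x)|^2\lesssim t^7$, then $\Pr[\|f_{s(x)}\|>t]\lesssim t$.*

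*Proof.* Let $x'=\sqrt{1-t^2}\,x+tg$ with an independent $g\sim\gamma$. Then $x'\sim\gamma$, and $|x'-x|\le2nt$ when $|g|\le n$. By Lemma 2, the event $\mathcal M=\{\mu(x)>2\Lambda nt\}$ fails with probability $\lesssim t$. On $\mathcal M$ we have $s(x')=s(x)$ whenever $|g|\le n$.

Fix everything except $g$, and put $F(g)=f_{s(x)}(x')$. Undoing the substitution gives $\|f_{s(x)}\|\lesssim t^{-2}\|F\|$. Expanding in Hermite polynomials gives $\|F\|^2\lesssim\mathbb E_g|F|^2$, and the event $|g|>n$ contributes only an exponentially small multiple of $\|F\|^2$. Hence
$$\mathbb E\big[\|f_{s(x)}\|^2\mathbf 1_{\mathcal M}\big]\lesssim t^{-4}\,\mathbb E|f_{s(x')}(x')|^2\lesssim t^3 .$$
Markov's inequality completes the proof. ∎

**Lemma 4.** *Assume (6). For all $s,x,v,i$,*
$$|\zeta_i^s(x)|\,|\dot\nu_{s,i}(v)|\lesssim|J(G_s(x))v|,\qquad \min_j|\zeta_j^s(x)|\cdot\mathrm{dist}(v,T_s)\lesssim|J(G_s(x))v| . \tag{7}$$
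*If $s=s(x)$, $|x|\le n$, $\|Q\circ G_s\|\le t$ and $|y-G(x)|\le t$, then $\|\Pi(y)-\Pi_s\|\lesssim t/\mu(x)$.*

*Proof.* By (3), $Dq_i(G_s(x))v=\pm\zeta_i^s(x)\dot\nu_{s,i}(v)$. Since $Dq=\Gamma J$, the first bound follows. The linear part of (2) gives $\mathrm{dist}(v,T_s)\lesssim|\dot\nu_s(v)|$, and hence the second.

For the last claim, differentiating $Q\circ G_s$ shows that $J(y)$ has norm $\lesssim t$ on $T_s$. Its $r$ smallest singular values are therefore $\lesssim t$. Thus every unit $v$ in the range of $\Pi(y)$ has $|J(G(x))v|\lesssim t$, and (7) gives $\mathrm{dist}(v,T_s)\lesssim t/\mu(x)$. The two subspaces have the same dimension, so their projectors are equally close. ∎

**Lemma 5.** *The vector $a$ in (4) satisfies $\mathrm{dist}(a,T_s)\gtrsim1$. Under (6), also $|Q_2(a)|\gtrsim1$.*

*Proof.* The map $\dot\nu_s$ vanishes on $T_s$ and sends $a$ to a unit vector. Moreover, $(\Gamma Q_2(a))_i=(q_i)_2(a)=1$. ∎

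### A.2 Proof of Theorem 1

Condition on the biases, and let $\Sigma=\mathbb E\,\psi(G(x))\psi(G(x))^T$. The displacements change $\widehat\Sigma$ by $\lesssim\lambda^3$. By Chebyshev's inequality, $\|\widehat\Sigma-\Sigma\|\le\lambda^2$ except with probability $\lesssim\lambda^3$, which is at most $\lambda^2$.

Put $R=\lambda(\widehat\Sigma+\lambda^2I)^{-1/2}$. We always have $\|R\|\le1$, so $\|Q\|\lesssim1$. On the event above, $\Sigma\preceq\widehat\Sigma+\lambda^2I$, and so $\mathbb E_x|Q(G(x))|^2=\mathrm{tr}(R\Sigma R)\lesssim\lambda^2$. The complementary event also contributes $\lesssim\lambda^2$.

Write $q_i=\langle\vartheta_i,\psi\rangle$. Since $q_i\circ G=0$, we have $\vartheta_i^T\Sigma\vartheta_i=0$. Therefore $q_i=\langle R^{-1}\vartheta_i,Q\rangle$, where
$$|R^{-1}\vartheta_i|^2=\lambda^{-2}\,\vartheta_i^T(\widehat\Sigma+\lambda^2I)\vartheta_i\le2|\vartheta_i|^2\lesssim1 .$$
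This proves (6). ∎

### A.3 Proof of Theorem 2

Write $s=s(x)$. Since $\lambda^2\le(\tau^5)^7$, Theorem 1 and Lemma 3 give
$$\Pr[\|Q\circ G_s\|>\tau^5]\lesssim\tau^5. \tag{8}$$
It remains to analyze $U$. We first show that the weight $\omega$ detects almost all nearby folds. Let $\mathcal B$ be the event that some point within distance $K\tau$ of $x$ has a pattern other than $s$.

**Lemma 6.** $\Pr[\mathcal B\text{ and }\sigma(G(x))>\sqrt\tau/2]\lesssim\tau^2$.

*Proof.* Put $t=2K\tau$. By Lemma 2 and (8), we may discard an event of probability $\lesssim\tau^2$ and assume that $\mu(x)\ge\tau^2$, that $\|Q\circ G_s\|\le\tau^5$, and that at most one neuron has $|Z_j(x)|\le2\Lambda nt$.

On $\mathcal B$, take a nearby point with another pattern, and let $i$ be the first bit that differs. At both points $Z_i$ equals $\zeta=\zeta_i^s$. Hence
$$\tau^2\le|\zeta(x)|\le K\tau|\nabla\zeta|\le K\Lambda\tau ,$$
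and $i$ is the one exceptional neuron. Let $s'$ be $s$ with bit $i$ flipped.

Consider $x'=\sqrt{1-t^2}\,x+tg$. Given $x$, the value $\zeta(x')$ is Gaussian with standard deviation $t|\nabla\zeta|$. Its mean has absolute value at most $(K\tau+nt^2)|\nabla\zeta|\le t|\nabla\zeta|$, so each sign has probability above $1/7$. The other bits are unchanged when $|g|\le n$. Thus $s(x')=s'$ with conditional probability at least $1/8$. Applying (8) to $x'$, we may discard a further event of probability $\lesssim\tau^5$ and assume $\|Q\circ G_{s'}\|\le\tau^5$.

Now $\|\zeta\|\gtrsim\tau^2$, so (5) and Lemma 1 give $|J(G(x))a|\lesssim\tau^3+|\zeta(x)|\lesssim\tau$. Also $J(G(x))$ has norm $\lesssim\tau^5$ on $T_s$. By Lemma 5, it has norm $\lesssim\tau$ on the $(r+1)$-dimensional space $T_s+\mathbb Ra$. Hence $\sigma(G(x))\lesssim\tau$, which is below $\sqrt\tau/2$. ∎

In the next two steps, each error is a supremum over feasible $U$, and we bound its expectation over the biases and samples.

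*Step 1: the population loss.* Fix $j$, and write $\Pi_se_j=B_su_s$ with $|u_s|\le K$. For each pattern define
$$F_s(x)=\langle(\omega\nabla U)(G_s(x)),\ \Pi_se_j\rangle .$$
The $j$-th summand in $\mathcal L_U(G(x),\Pi_s)$ is $F_s(x+\tau u_s)-F_s(x)$. Translating separately within the region of each pattern gives
$$\mathbb E_x\big[F_s(x+\tau u_s)\,\mathbf 1_{s(x+\tau u_s)=s}\big]=\mathbb E_x\Big[F_s(x)\,\frac{\gamma(x-\tau u_s)}{\gamma(x)}\,\mathbf 1_{s(x-\tau u_s)=s}\Big].$$
Both indicators equal one outside $\mathcal B$. If $\sigma(G(x))\le\sqrt\tau/2$, then $F_s(x)=F_s(x+\tau u_s)=0$, because $\sigma$ has Lipschitz constant $\lesssim1$. By Lemma 6, removing the indicators therefore costs $\lesssim\tau^2$.

The density ratio is $1+\tau\langle x,u_s\rangle$ up to an error $\lesssim\tau^2$. Since $U^*\circ G_s=|x|^2/2$, we have $\langle x,u_s\rangle=\langle\nabla U^*(G(x)),\Pi_se_j\rangle$. Summing over $j$ and completing the square, we obtain, up to an error $\lesssim\tau$,
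$$\mathbb E_x\,\mathcal L_U(G(x),\Pi_s)=\tfrac12\mathbb E_x\big[\omega\,|\Pi_s\nabla(U-U^*)|^2\big]-\tfrac12\mathbb E_x\big[\omega\,|\Pi_s\nabla U^*|^2\big], \tag{9}$$
with all functions evaluated at $G(x)$.

*Step 2: the empirical loss.* The loss has size $\lesssim1/\tau$ and Lipschitz constant $\lesssim\tau^{-3/2}$ in $(y,\Pi)$. Let $y$ be a displaced sample with latent vector $x$. Except with probability $\lesssim\tau^2$, we have (6), $\mu(x)\ge\tau^2$ and $\|Q\circ G_s\|\le\tau^5$. Lemma 4 then gives $\|\Pi(y)-\Pi_s\|\lesssim\tau^3$. So replacing each $(y,\Pi(y))$ by $(G(x),\Pi_s)$ changes the empirical loss by $\lesssim\tau$.

After this replacement, the loss is a quadratic polynomial in the coefficients of $U$. Given the biases and $Q$, its own coefficients are averages of $\lambda^{-7}$ independent variables of size $\lesssim1/\tau$. The variance bound shows that it differs from its mean by $\lesssim\tau$.

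*Step 3: conclusion.* Since $U^*$ is feasible, (9) shows that the minimizer satisfies $\mathbb E[\omega|\Pi_s\nabla(U-U^*)|^2]\lesssim\tau$. Under (6), applying (7) on $T_s^\perp$ gives $\sigma(G(x))\gtrsim\mu(x)$. Hence $\Pr[\omega(G(x))\ne1]\lesssim\sqrt\tau$ by Lemma 2. The maps
$$f_s=\nabla(U\circ G_s)-\mathrm{id}=B_s^T\,\nabla(U-U^*)\circ G_s$$
therefore satisfy $\mathbb E|f_{s(x)}(x)|^2\lesssim\sqrt\tau=\eta^7$. Lemma 3 and (8) finish the proof. ∎

### A.4 Proof of Theorem 3

In this proof, factors of $1/\Delta$ are absorbed into $\lesssim$. Unless stated otherwise, $\approx$ denotes equality up to an error of norm $\lesssim\eta$.

**(a)** By Lemma 4, $\Pi(y)\approx\Pi_s$, so $\nu_s\circ\varphi_0\approx0$. By (2), $\varphi_0\approx G_s\circ\alpha$ with $\alpha=\xi\circ\varphi_0$. The matrix $E\approx B_s\dot\alpha$ has orthonormal columns, so $\sigma_{\min}(\dot\alpha)\gtrsim1$. Since $s$ is good, $H\approx\dot\alpha^T\dot\alpha$ and $w\approx\dot\alpha^T\alpha(0)$. Put $O=\dot\alpha(\dot\alpha^T\dot\alpha)^{-1/2}$. Then
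$$\alpha(H^{-1/2}p-H^{-1}w)\approx Op,\qquad Op_0\approx\alpha(0)=\xi(y)\approx x ,$$
where the first relation is between affine maps of $p$. This proves (a).

**(b)** The correction $\chi=G_s\circ O-\varphi$ is feasible, and $\mathcal E(G_s\circ O)\approx0$ because $s$ is good. On the feasible set, the linearization error of $\mathcal E$ is $\lesssim\|\chi\|^2\le\eta$. Hence $\mathcal E(\varphi^+)\approx0$, and (6) gives $q_i\circ\varphi^+\approx0$ for all $i$.

By (3), $q_i\circ\varphi^+$ is the product of $\nu_{s,i}\circ\varphi^+$ and a second affine function. Since $\|\varphi^+-G_s\circ O\|\le2\eta^{1/2}$, the value of the second function at $0$ differs from $\pm\zeta_i^s(0)$ by $\lesssim\eta^{1/2}$. Its absolute value is thus at least $\Delta^2/2$. Lemma 1 gives $\nu_s\circ\varphi^+\approx0$.

By (2), $\varphi^+\approx G_s\circ\alpha$ with $\alpha=\xi\circ\varphi^+$, and $\|\alpha-O\|\lesssim\eta^{1/2}$. The second component of $\mathcal E(\varphi^+)\approx0$ now reads $\dot\alpha^T\dot\alpha\approx I$ and $\dot\alpha^T\alpha(0)\approx0$. So $\alpha\approx O^+$, the orthogonal polar factor of $\dot\alpha$. This proves (b) and defines $\kappa_2$.

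For (c) and (d), we replace $(\varphi,p,p')$ by $(\varphi\circ O^T,Op,Op')$. Scan and Cross commute with this change, so we may assume $O=I$.

**(c)** A unit vector $v$ orthogonal to the range of $\dot\varphi\approx B_s$ has $\mathrm{dist}(v,T_s)\ge1/2$. By (7), $|J(\varphi(\bar p))v|\gtrsim1$ at each scanned point. This exceeds $\eta^{3/4}$.

**(d)** Let $a$ and $\zeta$ be as in (4). Since $s$ is usable, $\|\zeta\|\ge|\zeta(0)|\ge\Delta^2$. Both patterns are good, so $Q\circ G_{s'}-Q\circ G_s\approx0$. The polynomial $U\circ G_{s'}-U\circ G_s$ has gradient $\approx0$, and it vanishes at a zero of $\zeta$ of norm at most $3n$. So it is $\approx0$ as well. Goodness of $s$, together with (5) and Lemma 1, gives the following relations between affine functions of $x$:
$$\begin{aligned}J(G_s(x))B_s&\approx0,& B_s^T\nabla U(G_s(x))&\approx x,\\ J(G_s(x))\,a&\approx-\zeta(x)\,Q_2(a),\qquad&\langle\nabla U(G_s(x)),a\rangle&\approx-\zeta(x)\,U_2(a).\end{aligned}\tag{10}$$

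Some scanned point has $|\zeta(\bar p)|\lesssim\eta$. By Lemma 5, the component of $a$ orthogonal to the range of $\dot\varphi$ has norm $\gtrsim1$. By (10), $J(\varphi(\bar p))$ maps it to a vector of norm $\lesssim\eta$. So Scan returns some $v$, possibly at another point.

From now on, $\approx$ allows an error $\lesssim\eta^{3/4}$. At the point where $v$ was found, (7) gives $\dot\nu_{s,j}(v)\approx0$ for all $j\ne i$. The linear part of (2) yields
$$v\approx B_su+\beta a,\qquad|u|,|\beta|\lesssim1 .$$
Since $\mathrm{dist}(v,T_s)\ge1/2$, we also have $|\beta|\gtrsim1$.

We now follow the steps of Cross. By (10), $J(\varphi(\cdot))v\approx-\beta\zeta\,Q_2(a)$. By Lemma 5 and usability, $|w|\gtrsim1$, and so $\ell\approx\zeta/\zeta(0)$. Again by (10), $f\approx\langle u,\cdot\rangle-\beta U_2(a)\zeta$. Subtracting $f(0)\ell$ removes the multiple of $\zeta$. Hence $\hat u\approx u$ and $\hat a\approx\beta a$.

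Finally, $Q_2(\hat a)\approx\beta^2Q_2(a)$, which has norm $\gtrsim1$, and $J(\varphi(\cdot))\hat a\approx-\beta\zeta\,Q_2(a)$. Therefore
$$\varphi'\approx G_s-\beta a\cdot(-\zeta/\beta)=G_s+a\zeta=G_{s'} .$$
The error is $\lesssim\eta^{3/4}$, and hence at most $\eta^{1/2}$. ∎

### A.5 Proof of Theorem 4

Let $x_0$ be the latent vector of the last sample. Let $O_0$ be the matrix given by Theorem 3(a), or the identity if its hypotheses fail. Conditionally on the biases and all samples, $x^*=O_0p$ is standard Gaussian, so it is independent of them. Consequently each point
$$x_k=\cos\theta_k\,x_0+\sin\theta_k\,x^*$$
is standard Gaussian and independent of $(b,Q,U)$. Also $|x_{k+1}-x_k|\le3n\Delta$.

Call the path *regular* if (6) holds and, for every $k$:

1. the pattern $s(x_k)$ is usable and $\mu(x_k)\ge\Delta^2$;
2. at most one neuron has $|Z_i(x_k)|\le4\Lambda n\Delta$.

By Lemma 2 and Theorem 2, these conditions fail for a given $k$ with probability $\lesssim\Delta^2+\eta$. We take $\eta\le\Delta^2$. Then the path is irregular with probability $\lesssim\Delta$, and the exponent in this bound does not involve $\kappa_1$. Since the output is clipped, we can fix $\kappa_1$ so that irregular paths contribute at most $1/(2n)$ to the expected error.

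Consider a regular path, and put $s=s(x_k)$ and $s'=s(x_{k+1})$. Every neuron $j$ with $|Z_j(x_k)|>4\Lambda n\Delta$ has the same bit at both points, and satisfies $|\zeta_j^s|\ge\Lambda n\Delta\ge\Delta^2$ on $[x_k,x_{k+1}]$. At most one neuron $i$ remains. For it, $\zeta_i^s$ agrees with $Z_i$ at both endpoints, and has absolute value at least $\Delta^2$ there. There are thus two cases.

- If $s'=s$, then $|\zeta_j^s|\ge\Delta^2$ on the segment for all $j$.
- Otherwise $s'$ flips only bit $i$, the function $\zeta_i^s$ has opposite signs at the endpoints, and the bound holds for all $j\ne i$.

We show by induction that, before scanning segment $k$, there is an orthogonal $O^{(k)}$ with
$$\|\varphi-G_{s(x_k)}\circ O^{(k)}\|\le n^{\kappa_2}\eta,\qquad\|O^{(k)}-O_0\|\le(k+1)\,n^{\kappa_2}\eta^{1/2}.$$
For $k=0$, this follows from Theorem 3(a) and (b). Assume it holds for $k$. Since $k\le1/\Delta$ and $|O_0p_0-x_0|\le\eta^{1/2}$, the points $O^{(k)}p_k$ and $O^{(k)}p_{k+1}$ are within distance $\lesssim\eta^{1/2}$ of $x_k$ and $x_{k+1}$. So the two cases above hold on the segment joining them, with $\Delta^2/2$ in place of $\Delta^2$.

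In the first case, the chart is unchanged by Theorem 3(c). In the second, Theorem 3(d) followed by Theorem 3(b) for the usable pattern $s'$ gives the claim for $k+1$.

At $k=1/\Delta$ we have $p_k=p$ and $x_k=O_0p$. Therefore $|\varphi(p)-G(O_0p)|\lesssim\eta^{1/2}$, which is at most $1/(2n)$ for large $\kappa_*$. The final projection does not increase this distance. ∎

### A.6 Proof of the Corollary

Sankar, Spielman and Teng [22] prove the following. If independent $\mathcal N(0,\rho^2)$ noise is added to the entries of any $k\times k$ matrix, then the inverse of the result has norm at least $t$ with probability at most $2.35\sqrt k/(t\rho)$. Apply this to $r+m$ rows of $M$, and combine it with Gaussian tail bounds. With probability at least $1-\delta/4$, both $\|M\|$ and $1/\sigma_{\min}(M)$ are at most $\mathrm{poly}(d,K,1/\rho,1/\delta)$.

Next, condition each bias perturbation on having absolute value at most $\rho\sqrt{2\log(8d/\delta)}$. This costs probability at most $\delta/4$, preserves independence, and leaves densities at most $1/\rho$. The generator is now nondegenerate with a polynomial parameter, and the main theorem applies with $\delta/2$. ∎

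For a residual network with all parameters perturbed, condition first on $c$ and on all the matrices. The blocks of (1) are $W_k=V_kB$, $b_k=\beta_k+V_kc$, and $C_{kj}=V_kA_j$ for $j<k$. The argument above then applies to $M$ and $b$.

To check Definition 1, let $h=(I-D_sC)^{-1}w$ and $u_k=\sum_{j\le k}A_jh_j$. Then $|h_k|\le|w|+\|V_k\||u_{k-1}|$, and so
$$|u_k|\le(1+\|A_k\|\|V_k\|)\,|u_{k-1}|+\|A_k\|\,|w| .$$
Iterating gives the bound on $K$ stated in Section 4, in terms of the perturbed weights. If the unperturbed bound is polynomial, it stays polynomial when $\rho$ is a sufficiently small inverse polynomial.

## B An Efficient Algorithm to Learn the Generator

The complete procedure is as follows.

1. Compute $Q$ from the moments of order at most four of the first batch (Section 6.1).
2. Compute $U$ by weighted score matching on the second batch (Section 6.2).
3. Apply Start and Polish to one more sample. Store $Q$, $U$, the chart and $p_0$.
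4. To generate a point, draw $p\sim\gamma$ and carry the chart from $p_0$ to $p$ using Scan, Cross and Polish (Section 6.4).

The procedure uses $2\lambda^{-7}+1$ samples, and each generated point needs $O(1/(\Delta\eta))$ singular value computations. Every step is matrix arithmetic, a singular value computation, or the minimization of a convex quadratic over a ball, in dimension $\mathrm{poly}(d)$. The proofs use minimizers and singular vectors only through the values that they attain, so inverse-polynomial numerical accuracy suffices. Since $\Delta$, $\eta$ and $\lambda$ are fixed powers of $1/n$, the total time is $n^{O(1)}$.
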